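# SELF-INTERSECTING MINIMA OF A FUNCTION OF INTEGRALS

Claude

*Autonomous unpublished manuscript*

**Rupp's sufficiency theory for a function of parametric integrals assumes that the extremal does not intersect itself. For prescribed end points, each met only once, we replace this assumption by a separation condition and a length condition. The first is necessary, and so is the second when the multiple points are finite in number. A minimizing extremal must be tree-like: it has no triple point and no interlaced double points. Among generic plane arcs, the tree-like ones are exactly the $C^1$ limits of solutions of Dido's problem with a polynomial weight. Finally, for a fixed number of constraints and under uniform bounds on the data and the loops, the penalty constant in the method of multipliers must grow exponentially with the number of loops.**

**1. Introduction.** Rupp [9] proved a sufficiency theorem for a function $G(I_0,\dots,I_m)$ of integrals depending on a parameter. In the parametric form of his theory, which follows Hestenes [5], comparison arcs lie near the point set of the extremal, and the extremal is assumed not to intersect itself. The same assumption occurs in later work on state-local optimality, for example in Poggiolini [8]. For one integral it is unavoidable, because a loop can be cut out or repeated. For several integrals this objection fails. Rupp's comparison arcs must give every integral nearly its original value, and in general a loop cannot be removed without changing these values. We therefore ask which self-intersecting extremals minimize.

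The answer, for prescribed end points which the extremal meets only once, is given in § 2. In § 6 we determine the possible patterns of transversal double points for Dido's problem in the plane with polynomial constraints of arbitrary degree. Earlier descriptions of minimizing arcs concern particular constraints, such as area and center of mass (Ardentov and Hakavuori [2]). In § 7 we find the effect of loops on Hestenes' method of multipliers [6].

Several tools are borrowed. Generalized curves are due to Young [11]. The exchange of subarcs at interlaced points, and its connection with uniqueness of Eulerian trails, come from Ukkonen [10] and Pevzner [7]. The counting in § 7 is the familiar argument for distinct subset sums, used for integer programs by Eisenbrand and Shmonin [3]. The term tree-like is Aicardi's [1].

Let $\mathfrak R$ be open in $E^n$, $n\ge2$, let $S$ be the unit sphere, and let $z_0$ be a point of a metric space $\mathfrak D$. The integrands $f_\sigma(x,v,z)$, $\sigma=0,\dots,m$, are continuous on $\mathfrak R\times E^n\times\mathfrak D$ and positively homogeneous of degree one in $v$. For $v\ne0$ they have three $xv$-derivatives, continuous in all variables. The function $G(I,z)$ and its first two $I$-derivatives $G_\sigma$, $G_{\sigma\mu}$ are continuous on $E^{m+1}\times\mathfrak D$. The end points $X^1(z)\ne X^2(z)$ are continuous in $z$.

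An arc $x$ is a rectifiable path in $\mathfrak R$, of length $\ell(x)$. Unless otherwise stated, it is parameterized on $[0,1]$ with constant speed. It is $z$-admissible if it runs from $X^1(z)$ to $X^2(z)$. We put
$$I_\sigma(x,z)=\int_0^1 f_\sigma(x,\dot x,z)\,dt,\qquad G(x,z)=G(I(x,z),z).$$
The letter $z$ is omitted when $z=z_0$, and a repeated Greek index is summed. Arcs $x_q$ *converge in length* to $x$ if $x_q\to x$ uniformly and $\ell(x_q)\to\ell(x)$.

An arc is *tree-like* if there are no values
$$t_1<t_2\le t_3<t_4\quad\text{with}\quad x(t_1)=x(t_3),\quad x(t_2)=x(t_4).\tag{1.1}$$
When (1.1) holds, interchanging the subarcs over $[t_1,t_2]$ and $[t_3,t_4]$ gives the *transposed arc*. It has the same end points and the same integrals as $x$.

**2. A sufficiency theorem and its converse.** Fix an admissible arc $x_0$ of class $C^2$ which passes only once through each of its end points. Let $L$ be its length, $u_0(t)$ its unit tangent, $\Gamma$ its point set, and $\Gamma_\varepsilon$ the $\varepsilon$-neighborhood of $\Gamma$. Put
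$$\lambda_{0\sigma}=G_\sigma(I(x_0)),\qquad f=\lambda_{0\sigma}f_\sigma,\qquad p_0(t)=f_v(x_0(t),u_0(t)).$$
The first three conditions are the parametric forms of those in [9].

(2.1) Euler equations:

Along $x_0$ we have $\dot p_0=f_x(x_0,\dot x_0)$.

(2.2) positiveness of the second variation:

Let $\eta$ be absolutely continuous and vanish at $0$ and $1$, with $\dot\eta\in L_2$. Then
$$G''(\eta)=\int_0^1(f_{xx}\eta\eta+2f_{xv}\eta\dot\eta+f_{vv}\dot\eta\dot\eta)\,dt+G_{\sigma\mu}I'_\sigma(\eta)I'_\mu(\eta)\ge0,$$
with equality only if $\eta$ is everywhere tangent to $x_0$.

(2.3) Weierstrass condition:

There is $\tau>0$ such that
$$\lambda_\sigma[f_\sigma(x,v,z)-v\cdot f_{\sigma v}(x,u,z)]\ge\tau(|v|-u\cdot v)$$
for all $v$ and all $(x,u,z,\lambda)$, $|u|=1$, in a neighborhood of the elements $(x_0(t),u_0(t),z_0,\lambda_0)$.

The next two conditions take the place of nonintersection. Neither involves $G$.

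(2.4) length condition:

There are constants $a_\sigma$ and a $C^1$ function $\varphi(x)$ such that $a_\sigma f_\sigma(x,v)+\varphi_x(x)\cdot v>0$ on $\Gamma\times S$.

(2.5) separation condition:

For every admissible arc $w\ne x_0$ lying in $\Gamma$ there are multipliers $\lambda_\sigma$ and a continuous vector $p(t)$ such that
$$\lambda_\sigma f_\sigma(w(t),v)\ge p(t)\cdot v\ \text{ for all }t,v,\qquad\int_0^1p\cdot\dot w\,dt>\lambda_\sigma I_\sigma(x_0).$$

Condition (2.4) holds whenever arc length is one of the integrals. Condition (2.5) fails if some such $w$ has $I(w)=I(x_0)$. We also record a consequence of (2.3):
$$f(x_0(t),v)\ge[p_0(t)-\tau u_0(t)]\cdot v+\tau|v|.\tag{2.6}$$

THEOREM 2.1. *Let $x_0$ satisfy (2.1) through (2.5). There are $\varepsilon>0$ and, for each $z$ near $z_0$, a $z$-admissible arc $x_z$ of class $C^1$ with the following properties. We have $x_{z_0}=x_0$, and $x_z\to x_0$ in $C^1$ as $z\to z_0$. Moreover*
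$$G(x,z)>G(x_z,z)$$
*for every $z$-admissible arc $x\ne x_z$ in $\Gamma_\varepsilon$ with $|I(x,z)-I(x_0)|<\varepsilon$.*

For the converse a much weaker kind of minimum is enough. Call $x_0$ a *restricted strong minimum* if, for some $\varepsilon>0$, we have $G(x)\ge G(x_0)$ for all admissible $x$ in $\Gamma_\varepsilon$ with $|I(x)-I(x_0)|<\varepsilon$.

THEOREM 2.2. *Let $x_0$ be a restricted strong minimum satisfying (2.1) and (2.3). Then $x_0$ is tree-like and satisfies (2.5). If it has only finitely many multiple points, it also satisfies (2.4).*

Thus for an arc with finitely many multiple points which satisfies (2.1) through (2.3), the two new conditions are necessary and sufficient. We do not know whether (2.4) is necessary when there are infinitely many. The proofs are given in § 5, with two lemmas deferred to § 8.

**3. Corollaries.** Throughout this section $x_0$ satisfies (2.1) through (2.3). The first corollary recovers the classical case.

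COROLLARY 3.1. *If $x_0$ has no multiple point, then (2.4) and (2.5) hold. If $m=0$ and $x_0$ has a multiple point, then $x_0$ is not a restricted strong minimum.*

Suppose $x_0$ is simple. By (2.6), condition (2.4) holds with $a=\lambda_0$ and any $\varphi$ whose gradient along $x_0$ is $\tau u_0-p_0$. An admissible arc $w\ne x_0$ in $\Gamma$ has the form $x_0(\theta(t))$, with $\dot\theta<0$ on a set of positive measure. Choose a continuous $\chi$ with $0\le\chi\le1$ and $\int\chi\dot\theta\,dt<0$. Then $\lambda_0$ and $p=p_0(\theta)-\tau\chi u_0(\theta)$ satisfy (2.5).

Now let $m=0$, so that $\lambda_0\neq0$. Deleting or doubling a loop gives an arc $w\ne x_0$ in $\Gamma$ along which $\int f$ is no larger. By (2.6), running back and forth over a piece of $\Gamma$ raises $\int f$ by any prescribed amount. Hence some arc other than $x_0$ in $\Gamma$ has the same integral as $x_0$, and Theorem 2.2 applies.

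COROLLARY 3.2. *Let $f_0$ be convex in $v$ and positive for $v\ne0$, and let $f_1,\dots,f_m$ be linear in $v$. Then $x_0$ is a restricted strong minimum if and only if no admissible arc $w\ne x_0$ in $\Gamma$ satisfies*
$$I_0(w)\le I_0(x_0),\qquad I_\sigma(w)=I_\sigma(x_0)\quad(\sigma=1,\dots,m).\tag{3.1}$$
*In that case, for some $\varepsilon>0$, no admissible arc $w\neq x_0$ in $\Gamma_\varepsilon$ satisfies (3.1).*

Here (2.4) is automatic. Running back and forth raises $I_0$ alone, so an arc $w\ne x_0$ satisfying (3.1) can be changed into one, still different from $x_0$, with $I(w)=I(x_0)$. By Theorem 2.2 this proves necessity.

Conversely, suppose $w$ violates (3.1). If $I_\sigma(w)\ne I_\sigma(x_0)$ for some $\sigma\ge1$, the linear integrand $\pm f_\sigma$ separates $w$. If $I_0(w)>I_0(x_0)$, use $f_0$ and $p=f_{0v}(w,u)$, where $u(t)$ is a continuous unit vector close in measure to $\dot w/|\dot w|$. So (2.5) holds and Theorem 2.1 applies. The last assertion follows from its strict inequality, again by running back and forth.

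As an example, let $I_0$ be arc length. Let the only multiple points of $x_0$ be the base points of $k$ disjoint simple loops, with lengths $L_j$ and line integrals $\Phi_j\in E^m$. The criterion is then arithmetic: $h=(1,\dots,1)$ must be the only integer solution of
$$\sum h_j\Phi_j=\sum\Phi_j,\qquad\sum|h_j|L_j\le\sum L_j.$$

**4. The extremal family.** We first compare $x_0$ with arcs which follow it in order. For these its multiple points play no part, and the nonparametric theorem can be used.

We need the following case of [9, Theorems 2.1 and 5.2, and the end of § 1]. Let the integrands be smooth as above, but not necessarily homogeneous, on an open set of elements $(x,v,z)$. Consider parameterized Lipschitz paths on $[0,1]$ from $X^1(z)$ to $X^2(z)$ with elements in this set. Suppose that a smooth path $x_0$ satisfies the Euler equations and that its second variation is positive for all $\eta\ne0$. Suppose also that, for $(x,\dot x,z,\lambda)$ near the elements of $x_0$ and all admissible $v$, the Weierstrass $E$-function is at least a fixed positive multiple of that of $(1+|v|^2)^{1/2}$. Then there are $\varepsilon>0$ and, for $z$ near $z_0$, paths $x_z$, continuous in $z$ in the $C^1$ norm, with $x_{z_0}=x_0$. Each $x_z$ is the strict minimum among the $z$-admissible paths with $\sup|x-x_0|<\varepsilon$ and $|I(x,z)-I(x_0)|<\varepsilon$.

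THEOREM 4.1. *Let $x_0$ satisfy (2.1) through (2.3). For $z$ near $z_0$ there are $z$-admissible arcs $x_z$ of class $C^1$, with $x_{z_0}=x_0$ and $x_z\to x_0$ in $C^1$, having the following property. If $z_q\to z_0$, and if $z_q$-admissible arcs $x_q\ne x_{z_q}$ converge in length to $x_0$, then $G(x_q,z_q)>G(x_{z_q},z_q)$ for large $q$.*

To prove this, we fix the parameterization by adding the variance of the speed, which is itself a function of integrals. On the set $L/2<|v|<2L$ consider
$$\tilde G=G+\int_0^1|\dot x|^2dt-\Big(\int_0^1|\dot x|\,dt\Big)^2.$$
The new multipliers along $x_0$ are $1$ and $-2L$, so the Euler equations persist. The second variation is $G''(\eta)$ plus twice the variance of $u_0\cdot\dot\eta$. If it vanishes, then $\eta=\phi u_0$ with $\dot\phi$ constant, and so $\eta=0$.

For new multipliers $\alpha$, $-\beta$ near $1$, $-2L$, and $u=\dot x/|\dot x|$, condition (2.3) shows that the $E$-function is at least
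$$\alpha(|v|-|\dot x|)^2+(\tau+2\alpha|\dot x|-\beta)(|v|-u\cdot v).$$
For $|\dot x|$ near $L$ this dominates a positive multiple of $|v-\dot x|^2$. Hence the quoted theorem applies to $\tilde G$.

Convergence in length to $x_0$ implies convergence of the derivatives in $L_2$, and so of all the integrals. For $z$ near $z_0$ the path $x_z$ has constant speed, since otherwise reparameterizing it would lower $\tilde G$. Since $\tilde G=G$ on paths of constant speed, the theorem follows.

LEMMA 4.1. *Assume (2.1) and (2.3). Near each point $(x_0(t),p_0(t))$ there is a $C^1$ function $V(x,p)$, with values in $S$, such that $f_v(x,v)=p$ and $|v|=1$ imply $v=V(x,p)$. Distinct values of $t$ give distinct elements $(x_0(t),u_0(t))$.*

Indeed, $f_v(x,v)=p$ implies $f(x,v)=p\cdot v$. By (2.3),
$$\tau(1-u_0\cdot v)\le[p-f_v(x,u_0)]\cdot v,$$
so $v$ is near $u_0(t)$. Condition (2.3) also makes $f_{vv}$ positive definite on the orthogonal complement of $u_0$. Thus $(x,v)\mapsto(x,f_v)$ is an immersion of $\mathfrak R\times S$ at $(x_0,u_0)$, and a local left inverse gives $V$.

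With arc length as parameter, $(x_0,p_0)$ solves the system
$$x'=V(x,p),\qquad p'=f_x(x,V(x,p)),\tag{4.1}$$
whose solutions are unique. If $t_1<t_2$ gave the same element, continuation backward would give $x_0(0)=x_0(t_2-t_1)$, which is excluded.

**5. The proofs of Theorems 2.1 and 2.2.** Take the arcs $x_z$ of Theorem 4.1, and suppose that Theorem 2.1 is false. Then there are $z_q\to z_0$ and $z_q$-admissible arcs $x_q\ne x_{z_q}$ in $\Gamma_{1/q}$ with
$$I(x_q,z_q)\to I(x_0),\qquad G(x_q,z_q)\le G(x_{z_q},z_q).$$
It suffices to show that a subsequence converges in length to $x_0$.

The inequality in (2.4) persists, with a positive lower bound, for $x$ near $\Gamma$ and $z$ near $z_0$. Integrating it bounds $\ell(x_q)$. So we may suppose that $x_q$ converges uniformly, and $\dot x_q$ weakly. The limit path has the form $w(\theta(t))$, where $w$ is an admissible arc in $\Gamma$ and $\theta$ is continuous and nondecreasing.

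If $w\ne x_0$, take $\lambda$ and $p$ from (2.5). Then
$$\lambda_\sigma I_\sigma(x_q,z_q)\ge\int_0^1p(\theta)\cdot\dot x_q\,dt-o(1)\longrightarrow\int_0^1p\cdot\dot w\,dt>\lambda_\sigma I_\sigma(x_0),$$
which is impossible. Hence $w=x_0$. The same calculation with (2.6) gives
$$\lambda_{0\sigma}I_\sigma(x_0)\ge\lambda_{0\sigma}I_\sigma(x_0)-\tau L+\tau\limsup\ell(x_q).$$
Therefore $\ell(x_q)\to L$. The limit path has length $L$ and Lipschitz constant $L$, so $\theta(t)=t$. This proves Theorem 2.1.

For Theorem 2.2 we use two lemmas, which are proved in § 8. A *generalized curve over* an admissible arc $w$ is a finite nonnegative measure $\mu$ on $[0,1]\times S$ such that
$$\int p(t)\cdot v\,d\mu=\int_0^1p\cdot\dot w\,dt$$
for all continuous $p$. Its integrals are $I_\sigma(\mu)=\int f_\sigma(w(t),v)\,d\mu$.

LEMMA 5.1. *Under the hypotheses of Theorem 2.2, let $x_q$ be admissible arcs in $\Gamma_{\varepsilon_q}$, where $\varepsilon_q\to0$ and $I(x_q)\to I(x_0)$. Then $x_q$ converges in length to $x_0$.*

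LEMMA 5.2. *If $\mu$ is a generalized curve over $w$, there are admissible arcs $x_q$, no shorter than $w$, which tend to $w$ in Fréchet distance and satisfy $I(x_q)\to I(\mu)$.*

Suppose first that (1.1) holds for $x_0$. By Lemma 4.1 the transposed arc and $x_0$ leave $x_0(t_1)$ in different directions. A constant sequence then contradicts Lemma 5.1. So $x_0$ is tree-like.

Suppose next that (2.5) fails for $w$. On the space of functions $\lambda_\sigma f_\sigma(w(t),v)-p(t)\cdot v$ on $[0,1]\times S$, consider the linear functional
$$\lambda_\sigma I_\sigma(x_0)-\int_0^1p\cdot\dot w\,dt.$$
It is nonnegative on nonnegative functions, and in particular it is well defined. By (2.6) and a partition of unity, the space contains a strictly positive function. The extension theorem of M. Riesz therefore represents the functional by a nonnegative measure $\mu$. This is a generalized curve over $w$ with $I(\mu)=I(x_0)$. Lemmas 5.1 and 5.2 now give $w=x_0$, a contradiction.

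Finally, let the multiple points be finite in number. Then $\Gamma$ is a finite directed graph whose vertices are the multiple points and the end points, and $x_0$ runs once over each edge. Suppose (2.4) fails. By the Hahn–Banach theorem there is a probability measure $\mu$ on $\Gamma\times S$ with
$$\int f_\sigma\,d\mu=0\quad(\sigma=0,\dots,m),\qquad\int\varphi_x\cdot v\,d\mu=0\quad(\varphi\in C^1).$$
The second equation says that the vector measure $b(A)=\int_{A\times S}v\,d\mu$ has zero divergence. Test functions supported near an edge $e$ show that $b=r_eu_0\,ds$ on $e$, with $r_e$ constant. Test functions near a vertex show that $b$ has no atom there and that the $r_e$ entering and leaving have equal sums. The $r_e$ do not all vanish, for otherwise (2.6) would give $\int f\,d\mu\ge\tau$.

By Dirichlet's approximation theorem there are $N_q\to\infty$ and integers $n_{qe}$ with $N_qr_e-n_{qe}\to0$ for every $e$. For large $q$ the $n_{qe}$ also balance at each vertex. Add to $N_q\mu$ a measure of mass $o(1)$, carried by the directions $\pm u_0$, to obtain a measure $\mu_q$ whose vector measure is $n_{qe}u_0\,ds$ on $e$. Then $\int f_\sigma\,d\mu_q\to0$.

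By Euler's theorem there is an admissible arc $w_q$ which runs over each edge $e$ once forward, and $|n_{qe}|$ further times in the direction given by the sign of $n_{qe}$. We construct a generalized curve over $w_q$. Give each of the first passages its own tangent measure. Divide the part of $\mu_q$ over $e$ equally among the further passages, or add it to the first passage if $n_{qe}=0$. Place the part over a vertex at a time when $w_q$ is there.

These generalized curves have integrals $I(x_0)+o(1)$, while $\ell(w_q)\to\infty$. Lemma 5.2 then produces a sequence contradicting Lemma 5.1. This proves Theorem 2.2.

**6. Dido's problem.** We now show that in the plane there is no further restriction on the pattern of transversal double points. This remains so for absolute minima with Euclidean length and a single constraint.

Call a plane arc *generic* if it is of class $C^1$, passes only once through each end point, and has only transversal double points. A *Dido arc* for polynomial $1$-forms $\omega_1,\dots,\omega_m$ is a shortest arc among all plane arcs with the same end points and the same integrals $\int\omega_\sigma$. By Green's theorem, each constraint prescribes a signed area with a polynomial weight.

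THEOREM 6.1. *For a generic plane arc $x$ the following are equivalent.*

(a) *$x$ is tree-like.*

(b) *$x$ is a $C^1$ limit of arcs each of which is the unique solution of a Dido problem with one polynomial form.*

(c) *$x$ is a $C^1$ limit of Dido arcs, the number and degrees of the forms being unrestricted.*

Clearly (b) implies (c). Suppose (c) holds and (a) fails. Transversal double points persist under small $C^1$ changes, so some Dido arc has two interlaced transversal double points. Its transposed arc solves the same problem and has a corner.

Adding constraints and discarding exact forms, we may assume that the $d\omega_\sigma$ are a basis of the polynomial $2$-forms of degree at most some $N$. The equations $dy_\sigma=\omega_\sigma$ then define a bracket-generating distribution in $E^{2+m}$, in which Dido arcs lift to shortest horizontal curves. By the theorem of Hakavuori and Le Donne [4], a shortest curve in a sub-Riemannian manifold has no point at which its one-sided derivatives exist and are linearly independent. This contradiction proves that (c) implies (a).

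The remaining implication requires two lemmas.

LEMMA 6.1. *A generic tree-like arc $x_0$ is the only admissible arc which runs exactly once, in the positive direction, over each of its edges.*

If $x_0(t_1)=x_0(t_2)$ with $t_1<t_2$, the loop over $[t_1,t_2]$ meets the rest of $\Gamma$ only at this point. Another such arc can first part from $x_0$ only on a first arrival at a double point, and it must then bypass the loop. It has already used the only edge leading to that point from outside the loop. So it never traverses the loop, which proves the lemma.

Now assume (a). After an arbitrarily small $C^1$ change we obtain a smooth generic tree-like arc $x_0$ with two further properties. Its edge lengths are rationally independent, and $\Gamma$ consists of two diameters in a disc of radius $d$ about each double point. It is enough to prove (b) for $x_0$.

Prolong $x_0$ slightly. Let $s$ be arc length, $y$ signed normal distance, and $\kappa(s)$ curvature. For small $r>0$ put $\rho=r^2$. Choose a smooth function $\chi(s)$, $0\le\chi\le1$, which vanishes outside $(-\rho,L+\rho)$ and within distance $r$ of each value of $s$ belonging to a double point. Let it equal $1$ near $0$ and $L$, and at all points of $[0,L]$ at distance at least $r+\rho$ from those values. Let $\beta$ be smooth, with $0\le\beta\le1$, supported in $(-1,1)$, and equal to $1$ near $0$. Then
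$$\omega=\chi(s)\,\beta(y/\rho)\,(1-\kappa y)\,ds$$
is a smooth form on the plane. We have $\omega(v)=\chi\beta\,u\cdot v\le|v|$, where $u$ is the unit tangent at the foot of the normal. Put
$$\Delta(w)=\ell(w)-\int_w\omega.$$

LEMMA 6.2. *For small $r$, the only admissible arc $w$ with $\ell(w)\le L$ and $\int_w\omega\ge\int_{x_0}\omega$ is $x_0$.*

We first show that such arcs $w_r$ tend uniformly to $x_0$ as $r\to0$. We have $|\dot w_r|\le L$ and $\int\omega(\dot w_r)\,dt\ge L-O(r)$. Hence $\chi\beta\to1$ and $\dot w_r-Lu\to0$ in measure along $w_r$. Any uniform limit therefore lies in $\Gamma$ and moves forward along the edges with speed $L$. It spends no time at a vertex, since the tangents there have positive components in a common direction. By rational independence it uses each edge once, and by Lemma 6.1 it is $x_0$.

Next consider one passage of $x_0$ through one of the discs. Take the center as origin. Let $e$ be the direction of this passage and $e'$ that of the other, and measure $s$ from the center. Put
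$$g(s)=\int_0^s(1-\chi)\,ds.$$
In the disc, the support of $\omega$ lies in the strip $\Sigma=\{|y|\le\rho\}$ and in two half strips $\Sigma_\pm$ of width $2\rho$ about the rays $\{\pm te':t\ge r\}$. Let $B_\pm$ be small discs about $\pm de/2$, of radius independent of $r$, whose closures miss the other diameter. Define
$$W=g(s)\ \text{ on }\Sigma\cup B_+\cup B_-,\qquad W=\pm r\,e\cdot e'\ \text{ on }\Sigma_\pm.$$

We claim that $W$ has Lipschitz constant $1$ for small $r$. Only the comparison of $\Sigma$ with $\Sigma_\pm$ needs proof. Let $\bar s$ be the point of $[-r,r]$ nearest to $s$, so that $g(s)=\bar s+O(\rho)$. Projection onto the disc of radius $r$ does not increase distances. Hence for $t\ge r$,
$$|se\mp te'|^2\ge|\bar se\mp re'|^2=(\bar s\mp r\,e\cdot e')^2+r^2[1-(e\cdot e')^2].$$
The distance thus exceeds $|\bar s\mp r\,e\cdot e'|$ by a fixed multiple of $r$, which absorbs the errors $O(\rho)$. Extend $W$ to the whole disc with the same Lipschitz constant.

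Along any arc $w$ in the disc we have, almost everywhere,
$$\frac{d}{dt}W(w)\le|\dot w|-\omega(\dot w).\tag{6.1}$$
On $\Sigma$ this reads $(1-\chi+\chi\beta)\dot s\le|\dot w|$. On $\Sigma_\pm$ the left side is zero, and elsewhere $\omega=0$.

For small $r$, the arc $w_r$ passes within the disc from $B_-$ to $B_+$ during the interval in which $x_0$ passes from $-de/2$ to $de/2$. By (6.1) this interval contributes at least $g(d)-g(-d)$ to $\Delta(w_r)$, which is exactly its contribution to $\Delta(x_0)$. The rest of $x_0$, outside all such intervals, contributes nothing. Therefore $\Delta(w_r)\ge\Delta(x_0)$.

The hypothesis gives the reverse inequality. So equality holds in (6.1) during the passages, and $|\dot w_r|=\omega(\dot w_r)$ at other times. In both cases $\dot y=0$ and $\dot s>0$ almost everywhere while $|y|<\rho$. Since $y=0$ initially, $w_r=x_0$. This proves the lemma.

Fix such an $r$. Close to $x_0$,
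$$|v|-\omega(v)=\Big\{[(1-\kappa y)^2\dot s^2+\dot y^2]^{1/2}-(1-\kappa y)\dot s\Big\}+(1-\chi)\dot s.$$
The last term is a total derivative. So $x_0$ is an extremal of $\Delta$, with second variation $\int(dy/ds)^2ds$. Conditions (2.1) through (2.3) hold for $I_0=\ell$, $I_1=\int\omega$, and $G=I_0-I_1$.

Choose polynomial forms $\omega_q$ tending to $\omega$ in $C^3$ on a disc which contains all admissible arcs of length at most $L+1$. Regard the form as the parameter $z$. Theorem 4.1 gives arcs $x_q$ tending to $x_0$ in $C^1$.

Suppose that for infinitely many $q$ an admissible arc $w_q\ne x_q$ has $\ell(w_q)\le\ell(x_q)$ and the same integral of $\omega_q$ as $x_q$. Any uniform limit of the $w_q$ has length at most $L$ and the same integral of $\omega$ as $x_0$. By Lemma 6.2, $w_q$ converges in length to $x_0$. Theorem 4.1 then gives $\ell(w_q)>\ell(x_q)$, a contradiction. This proves (b), and with it Theorem 6.1.

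By Lemma 6.2 and Corollary 3.2, the arc $x_0$ just constructed is a restricted strong minimum. Thus one integral permits no double point, while two integrals permit every generic tree-like pattern in the plane.

**7. The method of multipliers.** Consider the problem of minimizing $I_0$ with $I_1,\dots,I_m$ held at their values on $x_0$, where $m\ge1$. Hestenes' method [6] uses
$$G_c(x)=J(x)+\frac c2\sum_{\sigma=1}^m[I_\sigma(x)-I_\sigma(x_0)]^2,\qquad J=I_0+\sum_{\sigma=1}^m\lambda_\sigma I_\sigma.$$
In this section $f$ is the integrand of $J$, and $p_0=f_v(x_0,u_0)$. The local theory asks that $c\ge0$ be large enough to make the second variation positive. Loops impose a quite different requirement.

THEOREM 7.1. *Let $R\ge2$, and let $x_0$ minimize $G_c$ among the admissible arcs in $\Gamma_{1/R}\subset\mathfrak R$. Suppose that $f,f_1,\dots,f_m$ and their first two derivatives are bounded by $R$ for $x\in\Gamma_{1/R}$ and $1/2\le|v|\le2$. Suppose that $x_0$ has $k\ge2$ loops over disjoint intervals $[s_j,t_j]$, with lengths between $1/R$ and $R$, and with $|p_0(t_j)-p_0(s_j)|\ge1/R$. Then*
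$$1+c\ge(kR)^{-C}\,2^{k/m},$$
*where $C$ depends only on $m$ and $n$. If $f_1,\dots,f_m$ are closed $1$-forms, then*
$$c\ge(kR)^{-C}\,4^{k/m}.$$
*The second estimate is sharp up to a power of $k$. For every multiple $k\ge2$ of $m$ there is a plane example with closed forms, $R=O(k^2)$, and $c=4^{1+k/m}$.*

There are at least $2^k/(k+1)$ sets of $\lfloor k/2\rfloor$ loops. Their sums of $(I_1,\dots,I_m)$ lie in a cube of side $kR^2$, so two of these sums differ by at most
$$\delta=(kR)^{C_1}2^{-k/m}.$$
Removing common loops leaves disjoint nonempty sets $A$ and $B$, named so that $J(A)\le J(B)$. Double the loops in $A$ and delete those in $B$. The resulting arc has no larger $J$, and it violates the constraints by at most $\delta$.

This arc has a corner between the two circuits of a loop in $A$. Displace the corner through a distance $\alpha$ in the direction of $p_0(s_j)-p_0(t_j)$. Let the displacement decrease linearly to zero over a length $1/R$ on each side. Since $x_0$ is an extremal of $J$, this changes $J$ by at most $-\alpha/R+R^{C_2}\alpha^2$. The square of the change in $(I_1,\dots,I_m)$ is at most $R^{C_2}\alpha^2$. We may take $C_2\ge1$. For $\alpha<1/(2R)$, minimality gives
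$$0\le-\alpha/R+R^{C_2}\alpha^2+c\,(\delta^2+R^{C_2}\alpha^2).$$
The choice $\alpha=R^{-C_2-1}/(2+2c)$ yields $4c(1+c)\delta^2\ge R^{-C_2-2}$, and hence the first estimate. For closed forms the last term is absent. The choice $\alpha=R^{-C_2-1}/2$ then yields $4c\delta^2\ge R^{-C_2-2}$, and hence the second.

For the example, let $x_0$ be a piece of a fixed smooth periodic plane curve, with $k$ simple loops in a row. Let all $2k+1$ edges have length $1$, and let the crossings be rectilinear and perpendicular. In the coordinates of § 6, take for $\mathfrak R$ the image of the rectangle $-\varepsilon<s<L+\varepsilon$, $|y|<\varepsilon$. Here $\varepsilon=\varepsilon_0k^{-2}$, with $\varepsilon_0\le1/16$ small and fixed. The metric $ds^2+dy^2$ is well defined on $\mathfrak R$, because it is Euclidean on the squares where the rectangle overlaps itself.

Let $I_0$ be length in this metric plus the integral of a closed form with period $-(1-1/k)$ on each loop. Divide the loops into $m$ groups of $b=k/m$. For $\sigma\ge1$, let $f_\sigma$ be a closed form with periods $2^{-1},\dots,2^{-b}$ on group $\sigma$ and period zero on the other loops. Each form can be written as $\psi(s)\,ds$, with bounds independent of $k$. Put $\lambda_1=\dots=\lambda_m=0$. The bounds in the theorem hold with $R=O(k^2)$, and (2.1) through (2.3) hold already for $c=0$.

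An admissible arc $x$ is homotopic in $\mathfrak R$ to a reduced edge path $w$ in $\Gamma$. In the universal covering it must cross the strip about each edge of $w$, so its length is at least $(1-2\varepsilon)\ell(w)$. Let $h_j$ be its winding numbers on the loops, and put $H=\sum|h_j|$ and $H^-=\sum\max(-h_j,0)$. Since $\ell(w)\ge k+1+H$,
$$I_0(x)-I_0(x_0)\ge H^-+\frac Hk-1-2\varepsilon(k+1+H).\tag{7.1}$$
The right side always exceeds $-2$. If a constraint is violated, it is violated by at least $2^{-b}$, and the penalty is at least $2$.

Suppose then that the constraints hold. The right side of (7.1) is positive if $H^-\ge1$ or $H\ge k+1$. Otherwise all $h_j\ge0$ and $H\le k$. But a representation of $1-2^{-b}$ as a sum of terms from $2^{-1},\dots,2^{-b}$ has at least $b$ terms, and the binary expansion is the only one with exactly $b$. So every $h_j=1$, and it remains to see that $x$ has length at least $L$.

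If $w\ne x_0$, then by Lemma 6.1 it runs backward over some edge, and $x$ has length at least $(1-2\varepsilon)(L+2)>L$. If $w=x_0$, the lift of $x$ begins and ends in one copy of the rectangle. It can leave this copy only through a side of an overlap square, and it must return through the same side. Replacing each such excursion by a segment of that side does not increase length. The resulting path has length at least $\int ds=L$. This completes the proof.

**8. Auxiliary lemmas.** It remains to prove the two lemmas of § 5.

In the proof of Lemma 5.1, parameterize all arcs by arc length. It suffices to find a subsequence with the required convergence. We may therefore assume that $\ell(x_q)\to\ell\in(0,\infty]$ and that $x_q\to w$ locally uniformly on $[0,\ell)$. We may also assume that the tangents $\dot x_q$ generate probability measures $\nu_s$ on $S$ in the sense of Young. Then $w$ lies in $\Gamma$, $\dot w=\int v\,d\nu_s$, and $w(0)=X^1$. If $\ell$ is finite, then $w(\ell)=X^2$.

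We first derive the classical necessary conditions for this generalized limit. Fix $T<\ell$. Let $\psi(s,v)$ be a continuous vector function with $\int_0^T\!\int\psi\,d\nu_s\,ds=0$. Define $\phi_q$ on $[0,T]$ by
$$\phi_q(0)=\phi_q(T)=0,\qquad\dot\phi_q=\psi(s,\dot x_q(s))-c_q,$$
where the constants $c_q$ tend to zero. Extend $\phi_q$ by zero. For small $|\alpha|$ and large $q$, the arc $x_q+\alpha\phi_q$ is a comparison arc for the restricted minimum. Since $I(x_q)\to I(x_0)$,
$$0\le\alpha\int_0^T(f_x\cdot\phi_q+f_v\cdot\dot\phi_q)\,ds+O(\alpha^2)+o(1),$$
where the term $O(\alpha^2)$ is uniform in $q$. Let $q\to\infty$, and then let $\alpha\to0$ from both sides. After an integration by parts we obtain
$$\int_0^T\!\!\int[f_v(w,v)-P(s)]\cdot\psi\,d\nu_s\,ds=0,\qquad P(s)=\int_0^s\!\!\int f_x(w,v)\,d\nu_{s'}\,ds'.$$
The bracket is therefore almost everywhere equal to a constant. So there is a Lipschitz function $p(s)$ on $[0,\ell)$ such that, for almost every $s$,
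$$f_v(w(s),v)=p(s)\ \text{ for }\nu_s\text{-almost all }v,\qquad\dot p=\int f_x(w,v)\,d\nu_s.\tag{8.1}$$

Next insert a segment $\alpha v$, $\alpha>0$, at the point $x_q(s_1)$, where $s_1<T$. Displace the following subarc over $[s_1,T]$ by $\alpha v(T-s)/(T-s_1)$. The same passage to the limit, together with (8.1), gives
$$f(w(s_1),v)\ge p(s_1)\cdot v\quad\text{for all }v.\tag{8.2}$$

We now show that $w$ must follow $x_0$. Near $X^1$ the set $\Gamma$ is a simple arc ending at $X^1$. Hence, for a set of $s$ of positive measure, there is $t$ with $w(s)=x_0(t)$ and $\dot w(s)=\gamma u_0(t)$, $\gamma\ge0$. For almost all such $s$, (8.1), homogeneity, and (8.2) give
$$\int f(w,v)\,d\nu_s=p\cdot\dot w\le f(w,\dot w)=p_0(t)\cdot\dot w.$$
By (2.3), the left side is at least
$$p_0(t)\cdot\dot w+\tau\int(1-u_0(t)\cdot v)\,d\nu_s.$$
So $\nu_s$ is concentrated at $u_0(t)$, and $p(s)=p_0(t)$.

Thus, for some constant $a$, the set $A$ of $s\in(0,\ell)$ with
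$$0\le s+a\le L,\qquad(w,p)(s)=(x_0,p_0)(s+a)$$
is nonempty. It is closed in $(0,\ell)$. Near a point of $A$, Lemma 4.1 and (8.1) show that $\nu_s$ is concentrated at $V(w,p)$, so that $(w,p)$ solves (4.1). In particular $w$ is there a $C^1$ curve of unit speed in $\Gamma$, and so it is not at an end point of $x_0$. Uniqueness for (4.1) now shows that $A$ is open.

Hence $A=(0,\ell)$ and $\ell\le L$. Since $x_0$ meets each end point only once, $a=0$ and $\ell=L$. This proves Lemma 5.1.

For Lemma 5.2, divide $[0,1]$ into $q$ disjoint intervals $K$ of equal length, and choose $t_K\in K$. By Carathéodory's theorem and homogeneity, for each $K$ there are finitely many vectors $v_i$ with
$$\sum v_i=\int_K\dot w\,dt,\qquad\sum|v_i|=\mu(K\times S),$$
$$\sum_if_\sigma(w(t_K),v_i)=\int_{K\times S}f_\sigma(w(t_K),v)\,d\mu\quad(\sigma=0,\dots,m).$$
Join the ends of the subarc of $w$ over $K$ by the polygon with sides $v_i/q$, repeated $q$ times.

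The resulting admissible arc $x_q$ is within Fréchet distance $O(1/q)$ of $w$. Its length is the total mass of $\mu$, which is at least $\ell(w)$. By uniform continuity of the integrands, $I(x_q)\to I(\mu)$. This proves Lemma 5.2.

## REFERENCES

1. F. Aicardi, *Tree-like curves*, in Singularities and Bifurcations, Adv. Soviet Math., **21** (1994), 1–31.

2. A. Ardentov and E. Hakavuori, *Cut time in the sub-Riemannian problem on the Cartan group*, ESAIM Control Optim. Calc. Var., **28** (2022); arXiv:2107.06730.

3. F. Eisenbrand and G. Shmonin, *Carathéodory bounds for integer cones*, Oper. Res. Lett., **34** (2006), 564–568.

4. E. Hakavuori and E. Le Donne, *Non-minimality of corners in subriemannian geometry*, Invent. Math., **206** (2016), 693–704.

5. M. R. Hestenes, *Theorem of Lindeberg in the calculus of variations*, Trans. Amer. Math. Soc., **60** (1946), 72–92.

6. ———, *Multiplier and gradient methods*, J. Optimization Theory Appl., **4** (1969), 303–320.

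7. P. A. Pevzner, *DNA physical mapping and alternating Eulerian cycles in colored graphs*, Algorithmica, **13** (1995), 77–105.

8. L. Poggiolini, *On local state optimality of bang-bang extremal*, Rend. Sem. Mat. Univ. Pol. Torino, **64** (2006), no. 1.

9. R. D. Rupp, *A new type of variational theory sufficiency theorem*, Pacific J. Math., **40** (1972), 415–444.

10. E. Ukkonen, *Approximate string-matching with q-grams and maximal matches*, Theoret. Comput. Sci., **92** (1992), 191–211.

11. L. C. Young, *Lectures on the Calculus of Variations and Optimal Control Theory*, W. B. Saunders, Philadelphia, 1969.
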